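# Desarrangements and the constant 1/e in pattern avoidance classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** About $1/e$ of all permutations are desarrangements, meaning that their first ascent is in an even position. We ask how this proportion changes when an arbitrary pattern $\sigma$ of length at least 3 is forbidden. If $\sigma$ begins with an ascent, then asymptotically more than $1/e$, and at most $1/2$, of the $\sigma$-avoiding permutations are desarrangements. If the first ascent of $\sigma$ is 2, then fewer than $1/e$ are. These cases cover five sixths of the patterns of each length, including 1324 and 4231, and the constant $1/e$ is best possible in both. For the remaining patterns we obtain the upper bound $0.4037$. Our theorems extend to finite sets of patterns, and we show that sets of patterns beginning with two descents can fall on either side of $1/e$.

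## 1. Introduction

We write $\mathfrak S_n$ for the set of permutations $\pi=\pi_1\cdots\pi_n$ of $[n]=\{1,\dots,n\}$. The *first ascent* of $\pi$ is the least $i$ with $\pi_i<\pi_{i+1}$, or $n$ if there is no such $i$. When it is even, $\pi$ is a *desarrangement*. Désarménien [6] showed that desarrangements and derangements are equinumerous, so the proportion of desarrangements in $\mathfrak S_n$ tends to $1/e$.

A word of distinct real numbers *contains* a pattern $\sigma$ if one of its subsequences, called an *occurrence*, has the same relative order as $\sigma$. Otherwise it *avoids* $\sigma$. For a set $\Pi$ of patterns, $\mathfrak S_n(\Pi)$ consists of the permutations in $\mathfrak S_n$ avoiding all of them. Let $s_n(\Pi)$ be its size, let $d_n(\Pi)$ be the number of desarrangements in it, and put
$$p_n(\Pi)=d_n(\Pi)/s_n(\Pi).$$
The limit $L$ of $s_n(\Pi)^{1/n}$, when it exists, is the *growth rate*. For a single pattern of length at least 3, it exists and satisfies $1<L<\infty$ [1, 15].

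Bsila, Cox, Hugo, Styron, and Zhuang [5] found $d_n(\Pi)$ for every $\Pi\subseteq\mathfrak S_3$. Their formulas for single patterns give the limits in Table 1.

| $\sigma$ | First ascent of $\sigma$ | $\lim p_n(\sigma)$ |
|---|---|---|
| 123, 132, 231 | 1 | $4/9$ |
| 213, 312 | 2 | $1/5$ |
| 321 | 3 | $1/4$ |

*Table 1: Patterns of length 3.*

Dong and Xu [7] and Henke, Stephens, and Zhuang [11] have since proved the equidistribution conjecture of [5], again for patterns of length 3. Limiting proportions of pattern-avoiding *derangements* are discussed by Vatter [18] and by Dougherty-Bliss, Galván, Polley, and Shuster [8]. The known answers rest on the structure of particular classes. For instance, work of Hoffman, Rizzolo, and Slivken [12] gives $9/16$ for 123 and $0$ for 231.

Table 1 suggests a question that, to our knowledge, has not been raised: *can one tell from an arbitrary pattern whether forbidding it makes desarrangements more common or less common?* Exact enumeration is of little help, since even the growth rate is unknown for almost all patterns. We show that the first ascent of the pattern nevertheless decides the matter whenever it equals 1 or 2. Table 2 summarizes our results, which apply to every nonempty finite set $\Pi$ having a growth rate $L>1$.

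| First ascent of every pattern in $\Pi$ | Result | Reference |
|---|---|---|
| 1 | $1/e<(1+1/L)^{-L}\le\liminf p_n\le\limsup p_n\le1/2$ | Theorem 3.1 |
| at least 2 | $\limsup p_n<0.4037$ | Theorem 3.3 |
| 2 | $\limsup p_n<1/e$ | Theorem 3.6 |
| at least 3 | both sides of $1/e$ occur | Theorem 3.8 |

*Table 2: Summary of results.*

For example, 1324 and 4231 are avoided by equally many permutations, and their growth rate is at most $13.5$ [4]. Our theorems give
$$p_n(4231)<1/e<0.381<p_n(1324)$$
for all large $n$.

In Section 2 we show that the beginning of a random $\Pi$-avoiding permutation looks nearly the same at lengths $n$ and $n+1$. In Section 3 we deduce the results in Table 2. We end by showing that $1/e$ is the best constant even for single patterns, and by stating the case that we leave open.

## 2. Comparing consecutive lengths

From now on, $\Pi$ is a nonempty finite set of patterns with growth rate $L>1$. All its patterns then have length at least 3, and we let $k$ be the largest length. We drop $\Pi$ from the notation where possible and set $L_n=s_{n+1}/s_n$. The symbols $\mathbb P_n$ and $\mathbb E_n$ refer to the uniform distribution on $\mathfrak S_n(\Pi)$, and $C$ denotes constants independent of $n$.

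### 2.1. Active sites and strands

We use a generating tree in the sense of West [19]. Given $\pi\in\mathfrak S_n(\Pi)$ and $v\in[n+1]$, form the permutation that begins with $v$ and whose other letters have the relative order of $\pi$. We regard $v$ as a *site* of $\pi$, namely the gap between the values $v-1$ and $v$. If the new permutation avoids $\Pi$, it is a *child* of $\pi$ and the site is *active*.

Let $a(\pi)$ be the number of active sites. A child of $\pi$ has at most $a(\pi)+1$ of them. For every function $\phi$,
$$\mathbb E_n\Big[\sum_{\rho\text{ child of }\pi}\phi(\rho)\Big]=L_n\,\mathbb E_{n+1}\phi. \tag{2.1}$$
In particular, $\mathbb E_na=L_n$.

A *monotone interval* is a consecutive subsequence of the form $v,v+1,v+2,\dots$ or $v,v-1,v-2,\dots$. If it has at least $k$ letters, we may change its length to any other value that is at least $k$, relabeling the remaining letters. This does not affect avoidance of $\Pi$, because an occurrence uses at most $k$ letters.

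If $\pi$ has first ascent $R$, a *strand* of $\pi$ is a maximal monotone interval that has at least $k$ letters and is not contained in $\pi_1\cdots\pi_R$. Distinct strands are disjoint. Changing the length of a strand as above preserves $R$ and the list of strands. Let $\pi^S$ be the result of lengthening the strand $S$ by one letter.

Call $S$ *inert* if no site between two of its values is active. A function $\phi$ is *stable* if $\phi(\pi^S)=\phi(\pi)$ whenever $S$ is inert.

An inert strand stays inert when lengthened. Otherwise, deleting one of its letters on a suitable side of the active site would produce an active site inside $S$. Hence the descendants of $\pi$ correspond to those of $\pi^S$. The correspondence preserves the tree structure, the first ascents, and the relative order of the prepended letters and $\pi_1$. Any function determined by these data is stable, and this covers all the stable functions used below.

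**Proposition 2.1.** *We have $L_n\to L$. Moreover, $\mathbb E_{n+1}\phi-\mathbb E_n\phi\to0$ for every bounded stable function $\phi$.*

The proof follows the strategy that Kesten [13] devised for self-avoiding walks. Atapour and Madras [2] proved $L_n\to L$ for many single patterns, including all those of length at most 5. For us this limit is only a tool, and we claim no priority for it.

### 2.2. A pattern theorem

Let $b(\pi)$ be the number of strands of $\pi$, and let $t(\pi)=\sum_S(|S|-k)$, where $S$ runs over the strands.

**Lemma 2.2.** *There is an $\varepsilon>0$ such that $\mathbb P_n(t<\varepsilon n)$ is exponentially small in $n$. Also, for each $\eta>0$, the probability that some strand has at least $\eta n$ letters is exponentially small.*

*Proof.* Contracting a long strand to one letter shows that the second event contains at most $2n\sum_{m\le(1-\eta)n+1}s_m$ permutations. This proves the second statement.

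At most $\binom nm s_m$ permutations in $\mathfrak S_n(\Pi)$ have first ascent $n-m$. We can therefore fix $\gamma>0$ such that the first ascent $R$ exceeds $(1-\gamma)n$ with exponentially small probability. It remains to bound the set $\mathcal B$ of permutations with $R\le(1-\gamma)n$ and $t<\varepsilon n$.

Call a monotone interval with $k+1$ letters a *window*. A permutation $\pi\in\mathcal B$ has fewer than $\varepsilon n$ windows after position $R$. We shall create new windows in many recoverable ways.

Cut the positions and the values into consecutive groups of size $N$, the last group possibly smaller. This divides the plot of $\pi$ into *$N$-boxes*. Marcus and Tardos [15] proved that an $m\times m$ zero-one matrix avoiding a fixed permutation matrix has $O(m)$ ones. Consequently, for $N\le n$, at most $c_1n/N$ boxes are nonempty, where $c_1$ depends only on $\Pi$.

Fix $N\ge2k^2c_1/\gamma$, and call an $N$-box *rich* if it holds more than $k^2$ letters lying after position $R$. The other boxes hold at most $\gamma n/2$ such letters, so there are at least $\gamma n/(2N)$ rich boxes.

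The *cross* of a box consists of the at most $2N$ letters in its group of positions or its group of values. Each letter lies in the crosses of at most $2N$ nonempty boxes. For a second size $N'$, call a letter *lonely* if its $N'$-box holds at most $2N$ letters. There are at most $2Nc_1n/N'$ lonely letters. So for a large constant $N'$, at least $\gamma n/(4N)$ rich boxes have no lonely letter in their cross.

In each of these boxes, use the Erdős–Szekeres theorem to choose a monotone subsequence of $k+1$ letters after position $R$. For every other letter of the cross, choose a *companion* that lies in the same $N'$-box but outside the cross. A box now involves at most $4N$ letters, counting its cross and the companions, and a letter is involved with at most $2NN'$ boxes. We can thus select $\lfloor c_2n\rfloor$ boxes involving pairwise disjoint sets of letters, where $c_2>0$ does not depend on $\varepsilon$. Fix these choices for each $\pi\in\mathcal B$.

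Put $j=\lceil\varepsilon n\rceil$ and pick any $j$ of the selected boxes. From each of their crosses, delete everything except the chosen subsequence. In the resulting permutation $\pi'$, these $j$ subsequences are windows, which we mark. All their companions survive.

Let $R'$ be the number of survivors among $\pi_1,\dots,\pi_R$. Each deleted letter accounts for at most $2k$ new windows, so $\pi'$ has at most $(1+4kN)j$ windows after position $R'$. Given $\pi'$ and $R'$, there are therefore at most $2^{(1+4kN)j}$ choices for the marks. For each letter deleted from the cross of a marked window, record:

- the location of its companion in $\pi'$, which is within $N+N'$ of the window in position or in value;
- the position gap and value gap of $\pi'$ that contained the letter, which are within $N'$ of the companion;
- its displacement from its companion in $\pi$, which is at most $N'$ in each coordinate.

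The gaps determine the position and value in $\pi$ of every surviving letter, and the displacements then determine those of the deleted letters. So we recover $\pi$ and the $j$ boxes. Each marked window has boundedly many possible records, whence
$$|\mathcal B|\binom{\lfloor c_2n\rfloor}{j}\le C^j(n+1)\sum_{m\le n}s_m=C^j e^{o(n)}s_n,$$
with $C\ge1$ independent of $\varepsilon$. For $\varepsilon=c_2/(4C)$ and large $n$, the binomial coefficient is at least $(2C)^j$. Thus $|\mathcal B|/s_n\le2^{-j}e^{o(n)}$. ∎

*Proof of Proposition 2.1.* Shortening a strand undoes lengthening it, so every function $\phi$ satisfies
$$\mathbb E_n\Big[\sum_S\frac{|S|-k+1}{t+1}\,\phi(\pi^S)\Big]=L_n\,\mathbb E_{n+1}[\phi\,\mathbf 1_{t\ge1}]. \tag{2.2}$$
The weights on the left add up to $Y=(t+b)/(t+1)\le n$. When $t\ge\varepsilon n$, we have $1\le Y\le1/\varepsilon$ and $Y(\pi^S)=Y(\pi)+O(1/n)$.

Take $\phi=1$ in (2.2) and apply Lemma 2.2. We find that $L_n=\mathbb E_nY+O(1/n)$, and that $L_n$ is bounded away from $0$ and $\infty$. Taking $\phi=Y$ gives $\mathbb E_nY^2=L_nL_{n+1}+O(1/n)$. Hence
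$$L_n(L_{n+1}-L_n)=\operatorname{Var}_nY+O(1/n), \tag{2.3}$$
and in particular $L_{n+1}\ge L_n-C/n$.

Fix a small $\theta>0$. The geometric mean of $L_m$ over $n\le m<(1+\theta)n$ tends to $L$ and is at least $L_n-C\theta$. The geometric mean over $(1-\theta)n\le m<n$ also tends to $L$ and is at most $L_n+2C\theta$. It follows that $L_n\to L$, and then (2.3) gives $\operatorname{Var}_nY\to0$.

Finally, let $\phi$ be bounded and stable. At most $a(\pi)$ strands fail to be inert, and $\mathbb E_na$ is bounded. By Lemma 2.2, their total weight in (2.2) tends to zero in probability. It is at most $Y$, so it also tends to zero in mean. The left side of (2.2) is therefore
$$\mathbb E_n[Y\phi]+o(1)=L\,\mathbb E_n\phi+o(1),$$
while the right side is $L\,\mathbb E_{n+1}\phi+o(1)$. ∎

## 3. The proportion of desarrangements

We shall repeatedly use the following observation: a child of a nonempty permutation $\pi$ is a desarrangement if and only if it begins with a descent and $\pi$ is not a desarrangement.

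### 3.1. Patterns beginning with an ascent

**Theorem 3.1.** *If every pattern in $\Pi$ begins with an ascent, then*
$$\frac1e<\Big(1+\frac1L\Big)^{-L}\le\liminf_{n\to\infty}p_n\le\limsup_{n\to\infty}p_n\le\frac12.$$

Both bounds are attained. The sets $\{123,132\}$ and $\{132,231\}$ have $L=2$, and their limiting proportions are $4/9$ and $1/2$ by [5, Theorems 3.19 and 3.14].

We derive the theorem from a formula valid for every $\Pi$. Let $q=L/(L+1)$, so that
$$L^{-1}(q+q^2+\dots+q^m)=1-q^m. \tag{3.1}$$
For nonempty $\pi$, let $u(\pi)$ be the number of active sites above its first letter. Put $h(\pi)=0$ if $\pi$ is a desarrangement, and $h(\pi)=q^{u(\pi)}$ otherwise.

Let $\rho$ be the child of $\pi$ at the $r$th highest active site. The active sites of $\rho$ above its first letter come from distinct sites among the $r$ highest active sites of $\pi$. So the *loss* $\ell(\rho)=r-u(\rho)$ is nonnegative.

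**Lemma 3.2.** *We have $p_n=\mathbb E_nq^a-\mathbb E_{n+1}[h\,(1-q^\ell)]+o(1)$.*

*Proof.* If $\pi$ is a desarrangement, none of its children is. Otherwise, the children that are not desarrangements are those with $r>u(\pi)$. In both cases, (3.1) gives
$$\frac1L\sum_{\rho\text{ child of }\pi}h(\rho)q^{\ell(\rho)}=\mathbf 1_{\pi\text{ is a desarrangement}}-q^{a(\pi)}+h(\pi).$$
Take expectations, and apply (2.1) and Proposition 2.1, noting that $h$ is stable. ∎

*Proof of Theorem 3.1.* Prepend two letters to $\pi$ in decreasing order, each at an active site of $\pi$. An occurrence of a pattern from $\Pi$ would have to use both, and so would begin with a descent. Thus there is none, and all losses vanish. Lemma 3.2 gives $p_n=\mathbb E_nq^a+o(1)$, and the lower bound follows from Jensen's inequality $\mathbb E_nq^a\ge q^{L_n}$.

The child at the $r$th highest active site has at least $r$ active sites. By (3.1),
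$$\frac1L\sum_{\rho\text{ child of }\pi}q^{a(\rho)}\le1-q^{a(\pi)}.$$
Since $q^a$ is stable, taking expectations gives $2\,\mathbb E_nq^a\le1+o(1)$. ∎

### 3.2. Patterns beginning with a descent

Let $G=\int_0^\infty e^{-s}(1+s)^{-1}\,ds=0.59634\ldots$ be the Euler–Gompertz constant.

**Theorem 3.3.** *If every pattern in $\Pi$ begins with a descent, then $\limsup p_n\le1-G<0.4037$.*

Assume this hypothesis throughout Sections 3.2 and 3.3. Its basic consequence is the following.

> (∗) Prepending an increasing sequence of letters at active sites, with repeated sites allowed, preserves avoidance of $\Pi$.

Indeed, an occurrence could use at most one of the new letters. The lowest site is always active, so $a\ge1$. By (∗) we have $\mathbb E_n\binom{a+j-1}{j}\le s_{n+j}/s_n$, so every moment of $a$ is bounded uniformly in $n$. By truncation, Proposition 2.1 then extends to stable functions bounded by a polynomial in $a$.

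Our plan is to group permutations according to the *pixed factorization* of Foata and Han [10], which writes each permutation uniquely as an increasing sequence followed by a desarrangement. We construct a weight whose average is known and whose sum over each group is large. The sums are easier to estimate when the letters are real.

A *realization* of $\pi\in\mathfrak S_n(\Pi)$ is an interval $(0,T)$ together with a word $\omega$ of points in it having the relative order of $\pi$. Define
$$\Omega(\omega)=\{y\in(0,T):y\omega\text{ avoids }\Pi\},\qquad\alpha(\omega)=|\Omega(\omega)|,$$
where $|\cdot|$ is Lebesgue measure.

Let $\hat\pi$ be the random realization whose $n+1$ gaps are independent exponential variables of mean $1/L$. Its letters and $T$ have joint density $L^{n+1}e^{-LT}$. Comparing densities gives
$$\mathbf E\int F(z_1\cdots z_j\hat\pi)\,dz=L^{-j}\sum_\rho\mathbf E\,F(\hat\rho). \tag{3.2}$$
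Here the integral is over those $z\in(0,T)^j$ for which the word avoids $\Pi$, and $\rho$ runs over the descendants of $\pi$ of length $n+j$.

Fix a constant $c$ and a nonincreasing function $f$ on $[0,\infty)$ with $|f(y)|=O(1+y)$. Write $f^+=\max(f,0)$, and define the weight
$$w(\omega)=c+f(\alpha(\omega))-\int_{\Omega(\omega)}f(\alpha(z\omega))\,dz.$$
For a finite set $P\subset\Omega(\omega)$, let $P\omega$ be the word listing $P$ in increasing order, followed by $\omega$. For $X\subseteq\Omega(\omega)$, put
$$W(\omega,X)=\sum_{j\ge0}\int_{z_1<\dots<z_j\text{ in }X}w(z_1\cdots z_j\omega)\,dz=e^{|X|}\,\mathbf E\,w(P\omega), \tag{3.3}$$
where $P$ is a Poisson process of unit intensity on $X$.

**Lemma 3.4.** *Let $A=\alpha(\omega)$. If $X$ is the part of $\Omega(\omega)$ below some point and $B=|X|$, then*
$$W(\omega,X)\ge f(A)+e^B\Big(c-\int_0^Bf^+(y)(1-e^{-y})\,dy-\int_B^Af^+(y)\,dy\Big).$$

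*Proof.* In the series (3.3), the terms $-f(\alpha(zP\omega))$ with $z\in X$ below every point of $P$ cancel the terms $f(\alpha(P'\omega))$ with $P'$ nonempty. This leaves $ce^B+f(A)$ and the terms $-f(\alpha(zP\omega))$ for the other values of $z$.

Let $Z$ be the measure of the part of $X$ below every point of $P$. By (∗), this part lies in $\Omega(P\omega)$. Parametrize the other values of $z$ by $y=|\Omega(P\omega)\cap(0,z)|$, which lies between $Z$ and $A$. By (∗) again, $\alpha(zP\omega)\ge y$. The remaining terms therefore contribute at least $-e^B\,\mathbf E\int_Z^Af^+(y)\,dy$. Finally, the probability that $Z<y$ is $1-e^{-y}$ for $y\le B$, and $1$ for $y>B$. ∎

**Lemma 3.5.** *Suppose that $\int_0^\infty f^+(y)(1-e^{-y})\,dy\le c$. Suppose also that $\mathbf E\,W(\hat\delta,\Omega(\hat\delta))\ge\gamma>0$ for every $\Pi$-avoiding desarrangement $\delta$. Then $\limsup p_n\le c/\gamma$.*

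*Proof.* Let $\bar f(\pi)=\mathbf Ef(\alpha(\hat\pi))$ and $\bar w(\pi)=\mathbf Ew(\hat\pi)$. The function $\bar f$ depends only on $a$ and is $O(a)$, while $\mathbf E|w(\hat\pi)|=O(a^2)$. By (3.2),
$$\bar w(\pi)=c+\bar f(\pi)-\frac1L\sum_{\rho\text{ child of }\pi}\bar f(\rho).$$
So (2.1) and Proposition 2.1 give $\mathbb E_n\bar w\to c$.

We truncate the pixed factorization to control long increasing prefixes. Fix $M\ge1$. Call a permutation a *root* if it is a desarrangement or has more than $M$ active sites below its first letter. The *block* of a root $\rho$ consists of $\rho$ and the non-roots whose nearest root ancestor is $\rho$.

By (∗), the child at the $i$th lowest active site has exactly $i$ active sites below its first letter. So the non-root children of a root $\rho$ are those at its lowest $\min(M,a(\rho))$ active sites. The non-root children of a non-root are those beginning with an ascent. Hence the block of $\rho$ is obtained by prepending increasing sequences at its lowest $\min(M,a(\rho))$ active sites.

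Let $W_j(\rho)$ be the sum of $\bar w$ over the members of this block having $j$ prepended letters, and set $W_j=0$ on non-roots. This function is stable, and
$$|W_j|\le C\binom{M+j-1}{j}(a+j)^2.$$
We have $s_{n-j}/s_n\to L^{-j}$ for fixed $j$, and $s_{n-j}/s_n\le C\lambda^{-j}$ uniformly for some $\lambda>1$. Proposition 2.1 and dominated convergence now yield
$$c+o(1)=\mathbb E_n\bar w=\sum_{j=0}^n\frac{s_{n-j}}{s_n}\,\mathbb E_{n-j}W_j=\mathbb E_n\Big[\sum_{j\ge0}L^{-j}W_j\Big]+o(1).$$

For a root $\rho$, equation (3.2) identifies the last sum with $\mathbf E\,W(\hat\rho,X)$, where $X$ is the union of the lowest $\min(M,a(\rho))$ active gaps. The roots with $a\le M$ are exactly the desarrangements with $a\le M$, and each contributes at least $\gamma$.

For the other roots, Lemma 3.4 and the first hypothesis give
$$W(\omega,X)\ge f(A)-e^B\int_B^Af^+(y)e^{-y}\,dy\ge f(A)-f^+(0).$$
Each of them thus contributes at least $-Ca$, with $C$ independent of $M$. Therefore
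$$c\ge\gamma p_n-\mathbb E_n[(\gamma+Ca)\mathbf 1_{a>M}]+o(1).$$
Let $n\to\infty$ and then $M\to\infty$, using the bound on the second moment of $a$. ∎

*Proof of Theorem 3.3.* Take $c=1-G$ and $f(y)=\int_0^\infty e^{-s}(s+e^y)^{-1}\,ds$. This function is positive and decreasing, with $f(0)=G$. Integration by parts shows that $f'(y)=e^yf(y)-1$. It follows, by differentiating in $A$, that
$$\int_0^Af(y)(1-e^{-y})\,dy=c+e^{-A}(f(A)-1).$$
Thus the first hypothesis of Lemma 3.5 holds with equality. Lemma 3.4 with $B=A$ gives $W(\omega,\Omega(\omega))\ge1$, so we may take $\gamma=1$. ∎

### 3.3. Patterns whose first ascent is 2

**Theorem 3.6.** *If every $\sigma\in\Pi$ satisfies $\sigma_1>\sigma_2<\sigma_3$, then*
$$\limsup_{n\to\infty}p_n\le\frac1{e+e^{-2L}/14}<\frac1e.$$

We apply Lemma 3.5 with $c=1$ and $f(y)=2-y$. Its first hypothesis holds because $\int_0^2(2-y)(1-e^{-y})\,dy=1-e^{-2}$. The weight becomes
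$$w(\omega)=3-3\alpha(\omega)+\beta(\omega),$$
where $\beta(\omega)$ is the area of the set of pairs $(y,z)$ such that $yz\omega$ avoids $\Pi$. The next inequality is the main step.

**Lemma 3.7.** *Under the hypothesis of Theorem 3.6, let $\omega$ be any realization and let $A=\alpha(\omega)$. Then $W(\omega,\Omega(\omega))\ge e$. If $A\ge1$, then moreover*
$$W(\omega,\Omega(\omega))\ge e+\tfrac1{24}\,e^A(1-e^{1-A})^3.$$

*Proof.* Let $P$ be a Poisson process of unit intensity on $\Omega=\Omega(\omega)$. All integrals below are over $\Omega$. We write $P+z$ and $P-z$ for the addition and removal of a point. We use the Mecke formula
$$\mathbf E\sum_{z\in P}F(z,P)=\int\mathbf E\,F(z,P+z)\,dz$$
and its analogue for ordered pairs of distinct points [14, Theorems 4.1 and 4.4].

Let $I_y(P)$ be the indicator that $yP\omega$ avoids $\Pi$. It can only decrease when points are added to $P$. Abbreviate $\alpha=\alpha(P\omega)=\int I_y(P)\,dy$, and let $\mu=\mathbf E\alpha\le A$.

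Call $(y,z)$ a *conflict* for $P$ if $I_y(P)=I_z(P)=1$ but $yzP\omega$ contains a pattern from $\Pi$. Let $\kappa$ be the expected area of the set of conflicts. Then
$$\mathbf E\,w(P\omega)=3-3\mu+\mu^2+\operatorname{Var}\alpha-\kappa. \tag{3.4}$$

In a conflict, the occurrence starts with $yz$. By our hypothesis, $y>z$ and the third letter exceeds $z$. Since $P$ is listed in increasing order, the occurrence uses no point of $P$ below $z$. It is therefore also an occurrence in $y(P+z)\omega$. We draw two conclusions from this.

*First, $\kappa\le A-\mu$.* Fix $y$, and consider the points $z\in P$ for which $(y,z)$ is a conflict for $P-z$. If there is one, then $I_y(P)=0$. There cannot be two, say $z<z'$: the occurrence belonging to $z'$ does not use $z$, which contradicts $I_y(P-z)=1$. The Mecke formula now gives
$$\kappa\le\int\big(1-\mathbf EI_y(P)\big)\,dy=A-\mu.$$

*Second, $\operatorname{Var}\alpha\ge2\theta\kappa-\theta^2\mu$ for $0\le\theta\le1$.* Define
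$$m=\sum_{z\in P}I_z(P-z),\qquad J(y,z)=I_y(P)I_z(P)\big(1-I_y(P+z)\big),$$
and let
$$\kappa'=\mathbf E\iint J(y,z)\,dy\,dz,\qquad\eta=\mathbf E\iint_{y<z}J(y,z)J(z,y)\,dy\,dz.$$
Every conflict has $y>z$ and $J(y,z)=1$, while the pairs with $y<z$ contribute at least $\eta$ to $\kappa'$. Hence $\kappa'\ge\kappa+\eta$.

The Mecke formula gives $\mathbf Em=\mu$, an analogue of Efron's identity for random convex hulls [9]. It also gives
$$\begin{aligned}
\mathbf E[m\alpha]&=\mathbf E\iint I_z(P)I_y(P+z)\,dy\,dz=\mathbf E\alpha^2-\kappa',\\
\mathbf E[m(m-1)]&=\mathbf E\iint I_y(P+z)I_z(P+y)\,dy\,dz=\mathbf E\alpha^2-2\kappa'+2\eta.
\end{aligned}$$
Thus $U=\alpha-m$ has mean zero, with $\mathbf E[U\alpha]=\kappa'$ and $\mathbf EU^2=\mu+2\eta$. Expanding $\operatorname{Var}(\alpha-\theta U)\ge0$, we obtain
$$\operatorname{Var}\alpha\ge2\theta\kappa'-\theta^2(\mu+2\eta)\ge2\theta\kappa-\theta^2\mu+2\theta(1-\theta)\eta,$$
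which proves the second conclusion.

Substituting both conclusions into (3.4) shows that, for $0\le\theta\le1/2$,
$$\mathbf E\,w(P\omega)\ge3-(1-2\theta)A+\mu^2-(2+2\theta+\theta^2)\mu. \tag{3.5}$$
If $A\le1$, take $\theta=0$. Since $\mu\le A$, the right side of (3.5) is
$$2-A+(1-\mu)^2\ge1+(1-A)+(1-A)^2\ge e^{1-A}.$$
If $A\ge1$, put $v=1-e^{1-A}$ and take $\theta=v/2$. Then
$$(1-2\theta)A=(1-v)\big(1-\log(1-v)\big)=1-\sum_{j\ge2}\frac{v^j}{j(j-1)}.$$
Minimizing the right side of (3.5) over $\mu$ gives
$$\mathbf E\,w(P\omega)\ge2+\frac{v^2}2+\frac{v^3}6+\frac{v^4}{12}-\Big(1+\frac v2+\frac{v^2}8\Big)^2\ge1-v+\frac{v^3}{24}.$$
In both cases the result follows on multiplying by $e^A$ and using (3.3). ∎

*Proof of Theorem 3.6.* By Lemma 3.7, $W(\omega,\Omega(\omega))$ is always at least $e$, and it exceeds $e+1/14$ when $\alpha(\omega)\ge2$. The lowest gap of $\hat\delta$ is active and has length at least 2 with probability $e^{-2L}$. So Lemma 3.5 applies with $\gamma=e+e^{-2L}/14$. ∎

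### 3.4. Patterns beginning with two descents

Table 1 and Theorem 3.6 suggest that forbidding patterns that begin with a descent should always lower the proportion of desarrangements. For sets of patterns this is false. Define
$$\Pi_K=\{\sigma\in\mathfrak S_{K+1}:\sigma_1=K+1\text{ and }\sigma_2>\sigma_3\}.$$
Every pattern in $\Pi_K$ begins with two descents, and $\Pi_2=\{321\}$ has limiting proportion $1/4$.

**Theorem 3.8.** *For all sufficiently large $K$, we have $\liminf_n p_n(\Pi_K)>1/e$.*

*Proof.* The patterns begin with their largest letter, so the class is closed under direct sums. It therefore has a growth rate $L$, by the supermultiplicativity argument of [1].

A site $v$ is active precisely when the subsequence of letters less than $v$ becomes increasing after its last $K-2$ letters are removed. The active sites are thus $1,\dots,a$. For $n\ge K-1$ we have $a\ge K$, so $L_n\ge K$ and $L\ge K$.

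For a permutation of length at least $K-1$, let $g$ be its leftmost letter that is less than $a$. The criterion above shows that $g\le K-1$. It also shows that passing to the child at site $v$ has the following effect:

1. if $v\le g$, then $(a,g)$ becomes $(a+1,v)$;
2. if $g<v<K$, then $(a,g)$ becomes $(K,v)$;
3. if $K\le v\le a$, then $(a,g)$ becomes $(v,g)$.

The loss of a child $\rho$ of $\pi$ is $a(\pi)+1-a(\rho)$. It is at most $m(\pi)$, where $m=a-K+1$.

We first bound $m$. Consider the steps leading to $\pi$ from its nearest ancestor with $a=K$, which may be $\pi$ itself. Say there are $r$ steps of type 1 and $s$ of type 3; there are none of type 2. Then $m(\pi)\le r+1$.

The sites used in the type 1 steps decrease weakly, giving at most $\binom{K+r-2}{r}$ choices. The type 3 steps lower $a$ by nonnegative amounts with sum at most $r$, giving at most $2^{r+s}$ choices. There are at most $2^{r+s}$ ways to interleave the two types. Since $s_{n-r-s}/s_n\le K^{-r-s}$,
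$$\mathbb E_n2^m\le2\sum_{r,s\ge0}\binom{K+r-2}{r}\Big(\frac8K\Big)^r\Big(\frac4K\Big)^s=\frac{2}{(1-8/K)^{K-1}(1-4/K)}.$$
This is bounded by an absolute constant for $K\ge16$.

Now let $\rho$ be a non-desarrangement of length $n+1$ with positive loss. Let $\pi$ be its parent, and consider the step that produced $\pi$.

If that step has type 3, then the grandparent $\pi'$ allows $m(\pi')$ choices of $\pi$. Each has at most $a(\pi')$ children, and each child has loss at most $m(\pi')$. The contribution of this case to $\mathbb E_{n+1}\ell$ is at most $K^{-2}\,\mathbb E_{n-1}[m^2a]=O(1/K)$.

Otherwise $g(\pi)=\pi_1$. As its loss is positive, $\rho$ begins with a descent. Hence $\pi$ is a desarrangement and also begins with a descent. Steps of type 1 produce ascents, so $\pi$ came from a step of type 2. It follows that $a(\pi)=K$, that $\ell(\rho)=1$, and that $\rho_1>\rho_2>\rho_3$.

Every rearrangement of these three letters still avoids $\Pi_K$, because an occurrence could only use them in decreasing order. This case therefore has probability at most $1/6$.

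Since $1-q^\ell\le\ell/L$, Lemma 3.2 and Jensen's inequality give
$$\liminf_{n\to\infty}p_n\ge\Big(1+\frac1L\Big)^{-L}-\frac{1/6+O(1/K)}{L}=\frac1e+\frac1L\Big(\frac1{2e}-\frac16+O(1/K)\Big).$$
The implied constants are absolute, and $2e<6$. ∎

### 3.5. On single patterns

The constant $1/e$ in Theorems 3.1 and 3.6 cannot be improved uniformly over single patterns. This follows from standard facts about Young tableaux, which also show that the two classical approximations of $1/e$ are limiting proportions of desarrangements.

**Proposition 3.9.** *For $r\ge2$,*
$$\lim_{n\to\infty}p_n(12\cdots(r+1))=\Big(1+\frac1r\Big)^{-r},\qquad\lim_{n\to\infty}p_n((r+1)\cdots21)=\Big(1-\frac1r\Big)^r.$$
*Moreover, $\liminf_n p_n((r+1)12\cdots r)$ tends to $1/e$ as $r\to\infty$.*

*Proof.* Under the Robinson–Schensted correspondence, permutations avoiding $(r+1)\cdots21$ have shapes $\lambda$ with at most $r$ rows. Given $\lambda$, the first $j$ letters are increasing with probability $f^{\lambda/(j)}/f^\lambda$ and decreasing with probability $f^{\lambda/(1^j)}/f^\lambda$, where $f$ now counts standard tableaux.

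We have $f^\lambda\le n!/\prod_i\lambda_i!$, and $s_n=r^{2n+o(n)}$ by Regev [17]. Hence $\lambda/n\to(1/r,\dots,1/r)$ in probability. For $\nu\vdash j$, Okounkov and Olshanski [16, Theorem 8.1] show that
$$\frac{f^{\lambda/\nu}}{f^\lambda}=\frac{s^*_\nu(\lambda)}{n(n-1)\cdots(n-j+1)},$$
where $s^*_\nu$ is a polynomial whose top homogeneous part is the Schur polynomial $s_\nu$. The two probabilities therefore tend to $\binom{r+j-1}{j}r^{-j}$ and $\binom rj r^{-j}$, respectively. Complementation exchanges them and gives their values for the increasing pattern.

In any class,
$$p_n=\sum_{j=0}^n(-1)^j\,\mathbb P_n(\pi_1>\dots>\pi_j).$$
The terms decrease in absolute value, so consecutive partial sums bracket $p_n$. We may thus pass to the limit term by term, which proves both formulas.

Backelin, West, and Xin [3] proved that every Ferrers board has equally many full rook placements avoiding $12\cdots r$ and avoiding $r\cdots21$. Apply this to the region below and to the right of the left-to-right maxima. We obtain a bijection from $\mathfrak S_n((r+1)12\cdots r)$ to $\mathfrak S_n((r+1)\cdots21)$ that fixes these maxima.

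So in the first class, too, the first $j$ letters are increasing with limiting probability $\binom{r+j-1}{j}r^{-j}$. This tends to $1/j!$ as $r\to\infty$. By (∗), no other relative order is more likely, so all $j!$ orders become equally likely. The first $j$ letters determine the first ascent unless they are decreasing, and letting $j\to\infty$ completes the proof. ∎

We have not determined on which side of $1/e$ a general *single* pattern beginning with two descents falls. Theorem 3.3 shows that it can exceed $1/e$ by at most $0.036$, and Proposition 3.9 settles the decreasing patterns. Nor have we proved that $p_n(\sigma)$ converges in general.

**Conjecture 3.10.** *For every pattern $\sigma$ of length at least 3, the sequence $p_n(\sigma)$ converges, and its limit is less than $1/e$ if and only if $\sigma$ begins with a descent.*

By Theorem 3.8, a proof of the remaining case must use the fact that only one pattern is forbidden.
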